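# Pareto Front Identification in Multi-Armed Bandits, Instance by Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** There are $n$ arms, each with a random reward vector in $\mathbb R^d$. The goal is to identify the *Pareto front*: the undominated arms, together with an objective on which each of them beats each of the others. For every fixed $d$ we determine, up to constant factors, the order-oblivious sample complexity of every Gaussian instance at every error probability $\delta\le 1/16$. The case $d=1$ is the recently proved gap-entropy conjecture.

For $d=1$, a single algorithm attains this complexity on all instances, up to an additive two-arm term. We show that this fails with several objectives. At constant $\delta$, the best single algorithm loses a factor $\Theta(\log n)$ when $d=2$ and a factor $\Theta(n)$ when $d\ge3$. We also show that for $2\le d\le n$ the worst-case sample complexity of finding an $\varepsilon$-Pareto set is
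$$\Theta\Big(\frac n{\varepsilon^2}\log\frac{\min\{n,\varepsilon^{1-d}\}}{\delta}\Big).$$

## 1 Introduction

In best-arm identification we sample from $n$ unknown distributions in order to find the one with the largest mean. Often one number does not describe an alternative. A drug has an efficacy and a tolerability, both of which must be measured, and a trial should report all the drugs that no other drug beats on both counts. Auer et al. [ACOD16] formalized this as Pareto front identification. Their algorithm pays for a union bound over all the arms. Cheu, Sundaram and Ullman [CSU17] determined how much of that cost is necessary in the worst case for the *skyline* problem, where there are two objectives and the order of one is known. They pointed to optimal bounds for other variants of the model as a further direction.

We study this question when all objectives are unknown, both in the worst case and on each individual instance. On a given instance, the union bound is replaced by three explicit geometric quantities. We also determine what it costs not to know the instance in advance. The answer is different for one, two and three objectives.

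### 1.1 Model and Results

There are $n\ge2$ arms, and pulling arm $a$ returns an independent sample from $N(\mu_a,I_d)$. We write $\mu_a[c]$ for the $c$-th objective and $\|\cdot\|$ for the sup norm. Define
$$m(a,b)=\min_c\,(\mu_b[c]-\mu_a[c]),\qquad g_a=\max_{b\ne a}m(a,b).$$
Arm $b$ *dominates* $a$ if $m(a,b)>0$. An *instance* is any $\mu\in(\mathbb R^d)^n$ in which no $g_a$ is zero. Its Pareto arms are $P=\{j:g_j<0\}$, its dominated arms are $Q=\{i:g_i>0\}$, and $k=|P|$.

**Definition 1 (Pareto front).** To *identify the Pareto front* is to output $P$ and, for each ordered pair of distinct $j,j'\in P$, an objective $c$ with $\mu_j[c]>\mu_{j'}[c]$. The *set problem* asks only for $P$.

For $d=1$ both problems are best-arm identification. For $d=2$, identifying the front means listing the Pareto arms in sorted order.

An algorithm is *$\delta$-correct* if on every instance it outputs a correct answer with probability at least $1-\delta$. Following Chen and Li [CL16], let $L(\mu,\delta)$ be the infimum, over $\delta$-correct algorithms, of the expected number of samples on a uniformly random permutation of $\mu$. The algorithm may be tailored to $\mu$, but it must be correct everywhere. Define $L_{\rm set}\le L$ in the same way for the set problem.

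Throughout, $\delta\le1/16$, and sample bounds concern instances with all means in $[0,1]^d$. Constants, including the generic constant $C$, depend only on $d$.

The *gap* of $i\in Q$ is $\Delta_i=g_i$. The gap $\Delta_j$ of $j\in P$ is the least of $|g_j|$ and the numbers $|m(j',j)|$ for $j'\in P\setminus\{j\}$. Let
$$H=\sum_a\Delta_a^{-2},\qquad D=\max_a\Delta_a^{-2}.$$
We also need some notation for the positions of the arms.

- $Q_r=\{i\in Q:2^{-r}\le\Delta_i<2^{1-r}\}$ is the $r$-th gap group.
- $\mathcal R$ is the open set of points lying strictly below some Pareto mean in every coordinate.
- For $i\in Q$, $\rho_{i,s}$ is the distance from $\mu_i$ to the $s$-th nearest Pareto mean.
- For $j\in P$, $\bar j$ is an arm other than $j$ whose mean is nearest to $\mu_j$, and $\rho_j=\|\mu_j-\mu_{\bar j}\|$.

**Definition 2.** Let $\Gamma=H\log(1/\delta)+\mathrm{Ent}+\mathrm{Crowd}+\mathrm{Swap}$, where
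$$\mathrm{Ent}=\inf\Big\{\sum_{i\in Q}t_i\ :\ t\ge0,\ \ \sum_{r:Q_r\neq\emptyset}\ \max_{i\in Q_r}e^{-t_i\|\mu_i-z\|^2}\le1\ \text{ for all }z\notin\mathcal R\Big\},$$
$$\mathrm{Crowd}=\sum_{i\in Q}\max_{1\le s\le k}\frac{\log s}{\rho_{i,s}^2},\qquad \mathrm{Swap}=\sum_{j\in P}\frac{\log(H\rho_j^2)}{\rho_j^2}.$$

Each of the last three terms pays for preventing one kind of confusion.

- An undominated arm with mean $z$ has one chance per scale to pass for a dominated arm, and Ent controls the sum of these chances. For $d=1$ it equals $\sum_rH_r\log(\sum_{r'}H_{r'}/H_r)$ with $H_r=\sum_{i\in Q_r}\Delta_i^{-2}$, the gap-entropy term of [CL16].
- A dominated arm must be told apart from all the Pareto arms near it. If $k$ Pareto arms are evenly spaced along a fixed segment and $k^4$ more arms have constant gap, then $\mathrm{Crowd}=\Theta(H\log k)$.
- A Pareto arm must not be exchanged with its neighbor. If all $n$ arms are Pareto and evenly spaced along a fixed segment, then $\mathrm{Swap}=\Theta(H\log n)$.

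Our main result is that these terms account for the whole cost.

**Theorem 3.** *For every $d\ge1$ and every instance, $L(\mu,\delta)=\Theta(\Gamma)$. For the set problem,*
$$L_{\rm set}=\Omega\big(H\log(1/\delta)+\mathrm{Ent}+\mathrm{Crowd}\big)\qquad\text{and}\qquad\Gamma\le O(L_{\rm set})+W\log k,$$
*where $W\le H$ is the sum of $\rho_j^{-2}$ over those $j\in P$ with $\bar j\in P$.*

Thus $L_{\rm set}=\Theta(\Gamma)$ too whenever $W\log k=O(H\log(1/\delta))$. In general we determine $L_{\rm set}$ only up to the additive term $W\log k$.

Next we ask how well one algorithm can do on all instances. Already with two arms it must pay an extra term of order $D\log\log D$ [Far64]. For $d=1$ this is the only loss [AKL26, YZZ26]. With more objectives there is a further loss, which we determine.

**Theorem 4.** *Let $\gamma=\log n$ if $d=2$, and $\gamma=n$ if $d\ge3$.*

1. *There is a $\delta$-correct algorithm for the Pareto front whose expected number of samples on every instance is $O\big(H\log(1/\delta)+\gamma H+D\log\log(16D)\big)$.*
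2. *For $n\ge4$, every $\delta$-correct algorithm, even for the set problem, draws $\Omega(\gamma H)$ samples in expectation on a random permutation of some instance with $L=O(H\log(1/\delta))$ and $D=O(n^4)$.*

In part 2 the two-arm term is $O(H\log\log n)=o(\gamma H)$. So at constant $\delta$, the best factor $\alpha$ in a guarantee of the form $\alpha L+O(D\log\log(16D))$ is $\Theta(\log n)$ for $d=2$ and $\Theta(n)$ for $d\ge3$. The same holds for the set problem.

Finally we consider the analogue of the $\varepsilon$-skyline. A set $S$ is an *$\varepsilon$-Pareto set* if every arm $a$ has some $b\in S$ with $m(a,b)\ge-\varepsilon$, and every $b\in S$ has $g_b\le\varepsilon$.

**Theorem 5.** *Let $2\le d\le n$ and $\varepsilon\le1/100$. In the worst case over means in $[0,1]^d$, finding an $\varepsilon$-Pareto set with probability $1-\delta$ takes $\Theta\big(\frac n{\varepsilon^2}\log\frac{\min\{n,\varepsilon^{1-d}\}}\delta\big)$ samples. Here the constants are absolute.*

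### 1.2 Related Work

Auer et al. [ACOD16] and Kone, Kaufmann and Richert [KKR23] give gap-dependent upper bounds for the set problem. Their gaps are no larger than ours, and every arm is charged a factor of at least $\log(n/\delta)$. Optimal algorithms are known for a fixed instance as $\delta\to0$ [CGK24, XCWQ26]. That limit does not see Ent, Crowd, Swap or the loss in Theorem 4, none of which depends on $\delta$. Nearly matching worst-case bounds, also for general cones, appear in [AT23, KYAT24].

The closest work concerns $d=1$. Chen and Li [CL16] posed the gap-entropy conjecture, and Chen, Li and Qiao [CLQ17] made partial progress. It was proved by Aronow, Kallus and Lopatto [AKL26] and by Yao, Zhao and Zhou [YZZ26]. Our Lemma 18 adapts their lower-bound argument to vector means. From this line of work we also take repeated attempts with a fallback algorithm, and error allowances proportional to sampling cost.

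Several other tools have precedents. Searching and then verifying is used in [Kar16], and Lemma 11 is a variant of median elimination [EMM06, KS10]. Lower bounds that exchange two arms appear in [SJR17], and ones that reveal part of the input go back to [FRPU94]. Lemma 21 uses the blocks of [CSU17], which we allow to be empty as in [MMV17].

In the noiseless comparison model, Afshani, Barbay and Chan [ABC17] give order-oblivious instance-optimal algorithms for maxima. Theorem 4 shows that their result has no counterpart for bandits.

## 2 An Optimal Algorithm for a Given Instance

### 2.1 Overview of the Algorithm

In this section we prove $L=O(\Gamma)$. The algorithm knows the means of a target instance $\mu$, but not which arm has which mean. It first searches for one arm to match each Pareto mean, and then verifies its guess with fresh samples.

Confusing two dominated arms is harmless. Mistaking a Pareto arm for a dominated one is harmful, but we notice it, because a Pareto mean is left unmatched. The search then spends more samples on the arms that appear to be near that mean. Verification needs no union bound over the arms, because a wrong guess is witnessed by one arm that is fixed before verification starts.

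### 2.2 Useful Facts and Subroutines

We will often use the inequality $m(a,a'')\ge m(a,a')+m(a',a'')$.

**Lemma 6.**

1. *Each $i\in Q$ has some $j(i)\in P$ with $m(i,j(i))=\Delta_i$. The distance from $\mu_i$ to the complement of $\mathcal R$ is $\Delta_i$, and no Pareto mean lies in $\mathcal R$.*
2. *If $j\in P$ and $a\ne j$, then $\|\mu_a-\mu_j\|\ge|m(j,a)|\ge\max\{\Delta_a,\Delta_j\}$.*

*Proof.* Replacing $b$ by an arm that dominates it increases $m(i,b)$, so a maximizer is Pareto. The open ball of radius $\Delta_i$ around $\mu_i$ therefore lies in $\mathcal R$, while $\mu_i+\Delta_i\mathbf 1$ does not. The last claim of part 1 holds by definition. So does part 2, except for $|m(j,a)|\ge\Delta_a$ when $a\in Q$. This follows from $0\ge m(j,j(a))\ge m(j,a)+\Delta_a$. ∎

The average $X_s$ of $s$ samples from an arm with mean $z$ satisfies
$$\Pr[\|X_s-z\|\ge u]\le2d\,e^{-su^2/2}.\tag{1}$$
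In this section, arms are sampled in independent *batches* of sizes $s=1,2,4,\dots$, and $X_s$ is the average of the batch of size $s$. Summing (1) over the batch sizes gives the next lemma.

**Lemma 7.** *Let $s_0\ge\max\{1,u^{-2}\}$. The probability that $\|X_s-z\|\ge u$ for some $s\ge s_0$ is at most $Ce^{-s_0u^2/2}$. The expected number of samples up to and including the first batch with $s\ge s_0$ and $\|X_s-z\|<u$ is $O(s_0)$.*

Take a feasible point for Ent of value at most $\mathrm{Ent}+H$, and add $\Delta_i^{-2}$ to its $i$-th entry. This gives a feasible $(t_i)_{i\in Q}$ with $t_i\ge\Delta_i^{-2}$. For $j\in P$ let $h_j=eH\rho_j^2\ge e$ and $t_j=\rho_j^{-2}\log h_j$. Then
$$\sum_at_a\le\mathrm{Ent}+\mathrm{Swap}+3H.$$
Let $K$ be a large constant. We use the following terms.

- A batch *resembles* $i\in Q$ if $\|X_s-\mu_i\|<\Delta_i/4$.
- A batch *matches* $j\in P$ if $s\ge Kt_j$ and $\|X_s-\mu_j\|<\rho_j/2$. It can match at most one $j$.
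- A point $z$ is *foreign* if $\|z-\mu_i\|\ge\Delta_i/2$ for all $i\in Q$. Every Pareto mean is foreign.

**Lemma 8.** *Consider an arm with foreign mean $z$, and let $x\ge0$. With probability at least $1-e^{-x}$, no batch $X_s$ of this arm resembles an $i\in Q$ for which $s\ge K(t_i+x/\|z-\mu_i\|^2)$.*

*Proof.* Let $z'$ be a point outside $\mathcal R$ nearest to $z$. For every $i\in Q$ we have $\|z-z'\|\le\|z-\mu_i\|+\Delta_i\le3\|z-\mu_i\|$, and so $\|z'-\mu_i\|\le4\|z-\mu_i\|$. Put $x_r=\min_{i\in Q_r}t_i\|z'-\mu_i\|^2$. Feasibility gives $\sum_re^{-x_r}\le1$.

Suppose that $X_s$ resembles $i\in Q_r$, with $s$ as in the statement. Then $s\ge K4^{r-1}$ and $\|X_s-z\|\ge\|z-\mu_i\|/2$. Moreover, $s\|z-\mu_i\|^2$ is at least $K(x_r/16+x)$ and at least $s4^{-r}/4$. For $K\ge256$, averaging these two bounds gives
$$\tfrac s2\|X_s-z\|^2\ge x_r+x+s4^{-r}/64 .$$
This event depends on $r$ but not on $i$. By (1), the probability that it occurs for some $r$ and $s$ is at most
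$$2d\,e^{-x}\sum_re^{-x_r}\sum_{s\ge K4^{r-1}}e^{-s4^{-r}/64}.$$
Since $s$ runs over powers of two, this is at most $e^{-x}$ for large $K$. ∎

Call an algorithm *sound* if on every instance it outputs a wrong answer with probability at most $\delta/2$. It may run forever. A sound algorithm can be made $\delta$-correct at twice the cost, as follows. Alternate its pulls with those of a $\delta/2$-correct algorithm, and return the first answer. For the latter, sample all arms in batches, form confidence boxes from (1) with summable error probabilities, and stop once one answer is correct throughout the boxes. It therefore suffices to design sound algorithms.

### 2.3 The Algorithm

**Algorithm 1.** For $u=1,2,\dots$, make the following attempt. Abandon it after $C_0u\Gamma$ samples, where $C_0$ is a large constant.

*Search.* For rounds $\ell=1,2,\dots$:

1. Let $U_\ell$ be the set of Pareto means that no arm has matched. If it is empty, let $\sigma(j)$ be the arm that matched $j$, and go to Verify.
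2. Every arm draws further batches until its latest batch $X_s$ either matches some $j\in P$, or resembles some $i\in Q$ for which
$$s\ge K\big(t_i+\ell/\operatorname{dist}(\mu_i,U_\ell)^2\big).$$
An arm whose latest batch already qualifies draws nothing.
3. If two arms have matched the same $j$, abandon the attempt.

*Verify.* Let $x=\log(2^{u+1}/\delta)$ and $r_j=\frac12\min\big(\{\Delta_j\}\cup\{\Delta_i:j(i)=j\}\big)$. Start a fresh sequence of batches for every arm.

4. Arm $\sigma(j)$ draws until some batch has $s\ge Kx/r_j^2$ and $\|X_s-\mu_j\|<r_j/2$.
5. Every other arm draws until some batch resembles an $i\in Q$ for which $s\ge K(t_i+4x/\Delta_i^2)$.
6. Output $\sigma(P)$. For the pair $(\sigma(j),\sigma(j'))$, name an objective that maximizes $\mu_j[c]-\mu_{j'}[c]$.

### 2.4 Analysis

**Claim 9.** *Algorithm 1 is sound.*

**Claim 10.** *On any permutation of $\mu$, each attempt produces an output with probability at least $1/2$.*

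By Claim 10, the expected cost on a permutation of $\mu$ is at most $\sum_u2^{1-u}C_0u\Gamma=O(\Gamma)$. Together the claims prove the upper bound in Theorem 3.

#### 2.4.1 Correctness of Algorithm 1 (Claim 9)

Let $\lambda$ be the true instance, and condition on $\sigma$. Suppose first that $\|\lambda_{\sigma(j)}-\mu_j\|<r_j$ for all $j\in P$, and that no other arm has a foreign mean. Each other arm is then within $\Delta_i/2$ of some $\mu_i$, so it is dominated by $\sigma(j(i))$. By Lemma 6, the objective named for a pair has $\mu_j[c]-\mu_{j'}[c]=|m(j,j')|\ge r_j+r_{j'}$, so it is valid for $\lambda$. A dominated arm is always dominated by a Pareto arm, so no arm of $\sigma(P)$ is dominated. The output is therefore correct.

Otherwise, fix one arm that violates the supposition. If it is some $\sigma(j)$, it finishes step 4 with probability at most $Ce^{-Kx/8}\le e^{-x}$, by Lemma 7. If it has a foreign mean $z$, it finishes step 5 with probability at most $e^{-x}$, by Lemma 8 and $4/\Delta_i^2\ge1/\|z-\mu_i\|^2$. The sum of $e^{-x}$ over all attempts is $\delta/2$. ∎

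#### 2.4.2 Efficiency of Algorithm 1 (Claim 10)

Name the arms as in $\mu$, and generate all the batches of Search in advance. Let $E$ be the event that no batch of any arm $a$ matches a $j\ne a$.

We first show that $\Pr[E]\ge9/10$. Put $w_{aj}=\|\mu_a-\mu_j\|^2/\rho_j^2\ge1$. A false match requires a deviation of at least $\|\mu_a-\mu_j\|/2$. By Lemma 7, for large $K$ it has probability at most
$$Ch_j^{-Kw_{aj}/8}\le\tfrac1{10}h_j^{-2w_{aj}}\le\frac1{10\,h_j^2\,w_{aj}}.$$
Lemma 6 gives $\sum_{a\neq j}1/w_{aj}\le H\rho_j^2\le h_j$ and $\sum_j1/h_j\le1$. So these probabilities sum to at most $1/10$.

Next we bound the cost of Search on $E$. For $j\in P$, let $Y_j$ be the least positive integer $x$ for which the conclusion of Lemma 8 holds for arm $j$. Then $\Pr[Y_j>y]\le e^{1-y}$.

If $\mu_j\in U_\ell$ in round $\ell=Y_j$, then $\operatorname{dist}(\mu_i,U_\ell)\le\|\mu_i-\mu_j\|$ for all $i$. So on $E$, arm $j$ can finish that round only by matching $j$. Hence $\mu_j\in U_\ell$ implies $\ell\le Y_j$. It follows that Search ends with $\sigma(j)=j$ for all $j$, and that in every round
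$$\frac{\ell}{\operatorname{dist}(\mu_i,U_\ell)^2}\le Z_i:=\max_{j\in P}\frac{Y_j}{\|\mu_i-\mu_j\|^2}.$$

Fix $i\in Q$ and list the Pareto arms $j_1,j_2,\dots$ by distance from $\mu_i$. By a union bound, $Y=\max_s(Y_{j_s}-2\log s)$ has expectation $O(1)$. Since $Y\geq 1$ and $\rho_{i,s}\ge\Delta_i$,
$$Z_i\le Y\Delta_i^{-2}+2\max_s\frac{\log s}{\rho_{i,s}^2}.$$
Thus $\sum_i\mathbb E Z_i=O(H+\mathrm{Crowd})$.

On $E$, arm $i\in Q$ never goes past its first batch that resembles $i$ and has $s\ge K(t_i+Z_i)$. Arm $j\in P$ never goes past its first batch that matches $j$. Each $Z_i$ is independent of the batches of arm $i$. So by Lemma 7, these upper bounds on the sample counts have total expectation $O(\sum_at_a+\sum_i\mathbb EZ_i)=O(\Gamma)$.

Finally, $\sum_jr_j^{-2}\le4H$. By Lemma 7, Verify with the correct $\sigma$ has expected cost $O(\mathrm{Ent}+Hx)=O(u\Gamma)$. The claim follows from Markov's inequality. ∎

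## 3 Algorithms for Unknown Instances

### 3.1 Overview of the Algorithm

The algorithm for Theorem 4 runs in stages with doubling budgets. Each stage proposes an answer and may then check it. Dividing $\delta$ among all the stages would cost $H\log\log H$ samples, which can be too many. So we first retest the comparison in the proposal that looks weakest, which involves only two arms. We spend error probability only on proposals that survive this retest. Few proposals survive while the budget is too small, however many such stages there are.

### 3.2 Useful Algorithmic Subroutines

The first subroutine runs median elimination for several criteria on shared samples.

**Lemma 11 (Select).** *Let $B_1,\dots,B_q$ be nonempty sets of arms, let $f_1,\dots,f_q:\mathbb R^d\to\mathbb R$ be 1-Lipschitz, and let $\varepsilon,\eta\in(0,1]$. With $O(n\varepsilon^{-2}\log(2dq/\eta))$ samples one can find arms $b_l\in B_l$ such that, with probability at least $1-\eta$, $f_l(\mu_{b_l})\ge\max_{b\in B_l}f_l(\mu_b)-\varepsilon$ for all $l$. The constant is absolute.*

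*Proof.* In round $t=1,2,\dots$ there are $n_t$ surviving arms, with $n_1=n$. Estimate each to within $\varepsilon_t=(3/4)^t\varepsilon/6$, with failure probability $p_t=2^{-t}\eta/(8q)$. If $n_t<4q$, return for each $l$ the survivor in $B_l$ with the largest estimated $f_l$. Otherwise list for each $l$ the top $\lfloor n_t/2q\rfloor$ survivors in $B_l$, or all of them if there are fewer. The union of the lists survives. Since $n_{t+1}\le n_t/2$, the cost is as stated.

Except with probability $5qp_t\le2^{-t}\eta$, fewer than $n_t/4q$ estimates fail, and for each $l$ a truly best survivor in $B_l$ is estimated accurately. In that case each list contains either this best survivor or an accurately estimated arm whose score is at least as large. In the last round no estimate fails. So the best available value of $f_l$ drops by at most $2\varepsilon_t$ in round $t$, and $\sum_t2\varepsilon_t=\varepsilon$. ∎

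*Proof of the upper bound in Theorem 5.* Let $\mathcal Y$ be the set of points of $\frac\varepsilon2\mathbb Z^d\cap[0,1]^d$ that have a zero coordinate. Then $|\mathcal Y|\le d(1+2/\varepsilon)^{d-1}$. Run Select on all arms, with accuracy $\varepsilon/2$ and error $\delta$, for the standard scalarizations $f_y(x)=\min_c(x[c]-y[c])$, $y\in\mathcal Y$. Output the selected arms.

Suppose Select succeeds. An arm with $g_b>\varepsilon$ is beaten by more than $\varepsilon$ under every $f_y$, so it is not selected. Given any arm $a$, let $w=\min_c\mu_a[c]$ and round $\mu_a-w\mathbf 1$ down to $y\in\mathcal Y$. Then $f_y(\mu_a)\ge w$, so the arm $b$ selected for $y$ satisfies $\mu_b\ge y+(w-\varepsilon/2)\mathbf 1\ge\mu_a-\varepsilon\mathbf 1$.

Since $d\le2^{d-1}$, the cost is $O(n\varepsilon^{-2}\log(\varepsilon^{1-d}/\delta))$. Alternatively, estimate every arm to within $\varepsilon/2$ and output the empirically undominated arms. Since $d\le n$, this costs $O(n\varepsilon^{-2}\log(n/\delta))$. ∎

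We return to exact identification. A *proposal* is a set $S$ together with an arm $b(i)\ne i$ for each $i\notin S$. It has one *test* of value $m(i,b(i))$ for each $i\notin S$, and one of value $-m(j,j')$ for each ordered pair of distinct $j,j'\in S$. It is *good* if $S=P$ and $m(i,b(i))\ge\Delta_i/2$ for all $i\in Q$.

**Lemma 12.** *If all tests of a proposal have positive value, then $S=P$. Every proposal has a test of value at most $D^{-1/2}$. In a good proposal, the least value $v_a$ of a test involving arm $a$ satisfies $v_a\ge\frac12D^{-1/2}$ and $\sum_av_a^{-2}\le9H$.*

*Proof.* If all values are positive, then $P\subseteq S$ and no arm of $S$ dominates another, so $S=P$. For the second claim we may therefore assume $S=P$. By Lemma 6, the least gap equals either some $\Delta_i\ge m(i,b(i))$ with $i\in Q$, or some $|m(j,j')|$ with $j,j'\in P$.

In a good proposal, a test within $S$ has value at least the gaps of both its arms, so these tests contribute at most $H$ to the sum. The test of $i\in Q$ contributes at most $4\Delta_i^{-2}$ for each of its two arms. The bound on $v_a$ follows in the same way. ∎

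The next two subroutines take a budget $h$ and work through scales $r=0,1,\dots$. An *$r$-estimate* of an arm is the average of $\lceil8\cdot4^r\log(4dnh/(4^r\eta))\rceil$ fresh samples. A subroutine that takes $r$-estimates of $n_r\le n$ arms at scale $r$ gives up before $\sum_rn_r4^r$ exceeds $h$. This has two consequences.

- With probability at least $1-\eta$, every $r$-estimate is within $2^{-r}/2$ of its mean. Indeed, by (1) each one fails with probability at most $4^r\eta/(2nh)$.
- The cost is $O(h\log(n/\eta))$. For scales with $4^r\ge h/n$, the logarithm is $O(\log(n/\eta))$. For the other scales, use $n_r\le n$ and sum the geometrically decaying terms.

**Lemma 13 (Check).** *There is a subroutine* Check$(h,\eta)$ *that takes a proposal, draws $O(h\log(n/\eta))$ samples, and outputs a wrong answer with probability at most $\eta$. If the proposal is good and $h\ge192H$, it outputs an answer with probability at least $1-\eta$.*

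*Proof.* At scale $r$, take $r$-estimates of the arms in tests that have not yet passed. A test passes when its estimated value exceeds $2^{-r}$. When all have passed, output $S$. For each pair, name the objective with the largest estimated difference at the time its test passed.

If the estimates are accurate, the output is correct by Lemma 12. For a good proposal, arm $a$ is then estimated only while $4^r\le16v_a^{-2}$, so $\sum_rn_r4^r\le192H$. ∎

**Lemma 14 (Propose).** *There is a subroutine* Propose$(h)$ *that draws $O(\gamma h)$ samples and, if $h\ge CH$, returns a good proposal with probability at least $0.99$.*

*Proof.* Keep a set $U$ of undecided arms, initially all of them. At scale $r$, with $\varepsilon=2^{-r}$, we obtain for each $a\in U$ an arm $b(a)\neq a$ and a number $\hat g_a$ such that
$$|\hat g_a-g_a|\le\varepsilon,\qquad|\hat g_a-m(a,b(a))|\le\varepsilon.\tag{2}$$
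If $\hat g_a\le-3\varepsilon$, move $a$ from $U$ to $S$. If $\hat g_a\ge3\varepsilon$, remove $a$ from $U$ and record $b(a)$. Return the proposal when $U$ is empty.

Given (2), the decisions are right, and a recorded arm has $m(a,b(a))\ge\hat g_a-\varepsilon\ge g_a/2$. Also, at the start of each scale every $a\in U$ has $\Delta_a\le|g_a|<8\varepsilon$. It remains to achieve (2).

**Case 1: $d\ge3$.** Give up if $|U|4^r>h$. While (2) holds, $|U|4^r\le64H$. Carry out the following steps, each with failure probability $4^r/(400h)$.

- Obtain an estimate $y_a$ of each $a\in U$ to within $\varepsilon/8$.
- Choose the arms $b(a)$ by one call to Select with accuracy $\varepsilon/4$, sets $[n]\setminus\{a\}$, and functions $f_{y_a}$ as above.
- Estimate each $b(a)$ to within $\varepsilon/8$, and let $\hat g_a$ be the value of $f_{y_a}$ at this estimate.

This gives (2) at a cost of $O(n4^r\log(2h/4^r))$. Over the scales with $4^r\le h$, the costs sum to $O(nh)$ and the failure probabilities sum to at most $0.01$.

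**Case 2: $d=2$.** Keep lists $B_a$, initially $[n]\setminus\{a\}$. Take $r$-estimates, with $\eta=0.01$, of the arms in $U\cup\bigcup_{a\in U}B_a$. Let $b(a)$ maximize the estimated margin $\hat m(a,\cdot)$ over $B_a$, and let $\hat g_a$ be the maximum. Then delete from $B_a$ every $b$ with $\hat m(a,b)<\hat g_a-2\varepsilon$. With accurate estimates, a true maximizer of $m(a,\cdot)$ is never deleted, so (2) holds.

We now count the arms estimated at scale $r$. Let $a\in U$ and $b\in B_a$ at the start of the scale. If $r\ge1$, then $\hat m(a,b)$ lay in $(-10\varepsilon,6\varepsilon)$ at the previous scale, where it was accurate to $2\varepsilon$. So $|m(a,b)|\le12\varepsilon$, and this is trivially true for $r=0$.

If $b\in Q$, then $8\varepsilon\ge m(a,j(b))\ge\Delta_b-12\varepsilon$, so $\Delta_b\le20\varepsilon$.

If $b\in P$, then $|\mu_b[c]-\mu_a[c]|\le12\varepsilon$ for some $c$. In the plane, the two coordinate distances between Pareto arms $j,j'$ are exactly $|m(j,j')|$ and $|m(j',j)|$. So if two Pareto arms arise from the same pair $(a,c)$, both have gap at most $24\varepsilon$.

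Each $a\in U$ thus accounts for at most two estimated arms of gap above $24\varepsilon$. Hence $n_r\le3\,|\{a:\Delta_a\le24\cdot2^{-r}\}|$ and $\sum_rn_r4^r=O(H)$, so the subroutine does not give up. ∎

### 3.3 The Algorithm

**Algorithm 2.** Set $v=0$. For each power of two $T=2^u\ge n$, in increasing order:

1. Run Propose$(T/\gamma)$. If it gives up, go to the next stage.
2. Pull every arm $\lceil T/n\rceil$ times, and choose the test of the proposal with the least estimated value.
3. Estimate that test again from $T$ fresh pulls of each of its two arms. Go to the next stage unless the estimate exceeds $3\theta$, where $\theta=\sqrt{2\log(400du^2)/T}$.
4. Increase $v$ by one, set $\eta=\delta/(100v^2)$, and run Check$(T/\log(n/\eta),\eta)$. If it produces an answer, output it and stop.

### 3.4 Analysis

The algorithm is sound by Lemma 13, and each stage draws $O(T)$ samples. By (1), the estimate in step 3 is within $2\theta$ of the true value except with probability $1/(100u^2)$. Let $V$ be the number of stages with $T\le D$ that reach step 4.

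**Claim 15.** $\mathbb E V=O(n^2\log n)$.

*Proof.* Stages whose chosen test has value at most $T^{-1/2}\le\theta$ contribute at most $\sum_u1/(100u^2)$ to $\mathbb EV$.

The value of any test is one of the at most $dn^2$ numbers $\mu_a[c]-\mu_b[c]$. Fix one such number $g>0$. We count the stages with $T\le D$ and $Tg^2>1$ whose chosen test has value $g$. At most two of them have $Tg^2<4$. In the others, Lemma 12 provides a test of value at most $D^{-1/2}\le T^{-1/2}\le g/2$. So some arm was misestimated by at least $g/8$ in step 2. This has probability at most $\min\{1,2dn\,e^{-Tg^2/(128n)}\}$, and these bounds sum to $O(\log n)$ over the stages. ∎

**Claim 16.** *Algorithm 2 satisfies the bound in part 1 of Theorem 4.*

*Proof.* Condition on the stages with $T\le D$. For a large constant $C$, let
$$T_0=C\big(\gamma H+H\log(n(V+1)/\delta)+D\log\log(16D)\big),$$
and consider a stage with $T\ge T_0$. Its proposal is good with probability at least $0.99$. In that case every test has value at least $\frac12D^{-1/2}>5\theta$, so step 4 is reached with probability at least $0.99$.

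At step 4 we have $v\le V+2T/D\le2n(V+1)T/H$, because $H\le nD$. Hence $T/\log(n/\eta)\ge192H$, and Check answers with probability at least $0.99$.

Each such stage therefore ends the run with probability at least $0.97$, while the budgets only double. The expected cost is $O(\mathbb ET_0)$. By Claim 15 and Jensen's inequality, $\mathbb E\log(V+1)=O(\log n)$. ∎

## 4 Sample Complexity Lower Bounds

Fix a $\delta$-correct algorithm. We make it *symmetric* by permuting the arms uniformly at random before running it. Let $N_a$ be the number of pulls of arm $a$, and let $\tau_a=\mathbb E_\mu N_a$, which we may assume is finite.

We use the change-of-measure inequality of [KCG16, Lemma 1]. For any means $\lambda$ and any event $F$ determined by a finished run, the binary relative entropy $\mathrm{kl}(\Pr_\mu[F],\Pr_\lambda[F])$ is at most $\frac12\sum_a\tau_a\|\mu_a-\lambda_a\|_2^2$. Since $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$,
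$$\Pr_\mu[F]\ge\tfrac12\quad\Longrightarrow\quad\Pr_\lambda[F]\ge\tfrac14\exp\Big(-\sum_a\tau_a\|\mu_a-\lambda_a\|_2^2\Big).\tag{3}$$

### 4.1 A Lower Bound for Every Instance

We prove one lemma for each term of $\Gamma$. The first three need correctness only for the set problem. Let $\kappa=1/(64d)$.

**Lemma 17.** *Every arm satisfies $\tau_a\ge\kappa\Delta_a^{-2}\log(1/\delta)$ and $\Pr_\mu[N_a\le\kappa\Delta_a^{-2}]\le1/4$.*

*Proof.* Obtain $\lambda$ from $\mu$ by moving $\mu_a$ by $2\Delta_a\mathbf 1$. Move it down if $a\in P$ and $\Delta_a=|g_a|$, and up otherwise. This strictly reverses the sign of some $g_b$, so $P$ is the wrong answer on all instances near $\lambda$. Instances are dense, and the probability of outputting $P$ within a given number of pulls is continuous in the means. So $\Pr_\lambda[\text{output }P]\le\delta$. Now (3) gives $4d\tau_a\Delta_a^2\ge\log(1/(4\delta))\ge\frac12\log(1/\delta)$.

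Let $M=\lfloor\kappa\Delta_a^{-2}\rfloor$. The event that $P$ is output and $N_a\le M$ depends on arm $a$ only through its first $M$ samples. By Pinsker's inequality, its probability under $\mu$ is at most $\delta+\Delta_a\sqrt{dM}\le\delta+1/8$. Hence $\Pr_\mu[N_a\le M]\le2\delta+1/8\le1/4$. ∎

**Lemma 18.** $\mathrm{Ent}=O(\sum_a\tau_a)$.

*Proof.* We show that a constant multiple of $\tau$ is feasible. Fix $z\notin\mathcal R$. Let $i_r\in Q_r$ minimize $\tau_i\|\mu_i-z\|^2$, and call the minimum $x_r$. By Lemmas 6 and 17, $x_r\ge\kappa$.

Fix $x\ge1$, and suppose $R=\{r:x_r\le x\}$ is nonempty. Among the arms $i_r$ with $r\in R$, let $o$ be one farthest from $z$. Let $\nu$ be $\mu$ with the mean of $o$ replaced by $z$.

For $r\in R$, put $i=i_r$ and $I_r=(\kappa\Delta_i^{-2},4x\Delta_i^{-2}]$. Since $\tau_i\le x\Delta_i^{-2}$, Lemma 17 and Markov's inequality give $\Pr_\mu[N_i\in I_r]\ge1/2$. Let $\lambda$ be $\nu$ with arms $i$ and $o$ exchanged, so that $\lambda=\nu$ if $i=o$. Since $\|\mu_o-\mu_i\|\le2\|\mu_o-z\|$, we have $\sum_a\tau_a\|\mu_a-\lambda_a\|^2\le5x$. By symmetry and (3),
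$$\Pr_\nu[\text{stop},\ N_o\in I_r]=\Pr_\lambda[\text{stop},\ N_i\in I_r]\ge\tfrac14e^{-5dx}.$$
As $I_r\subseteq(\kappa4^{r-1},x4^{r+1}]$, any integer lies in $O(1+\log x)$ of these intervals. Summing over $r\in R$ gives $|R|\le e^{Cx}$.

This holds for all $x\ge1$, and every $x_r$ is at least $\kappa$. So the $\ell$-th smallest $x_r$ is at least $\log(2\ell)/C'$, where $C'$ does not depend on $z$. Therefore $\sum_re^{-2C'x_r}\le\sum_\ell(2\ell)^{-2}<1$, and $2C'\tau$ is feasible. ∎

**Lemma 19.** *For every $i\in Q$ and $s\le k$, $\log s=O(\tau_i\rho_{i,s}^2)$. Hence $\mathrm{Crowd}=O(\sum_a\tau_a)$.*

*Proof.* Let $J$ consist of the $s$ Pareto arms nearest to $\mu_i$. Put $x=\tau_i\rho_{i,s}^2\ge\kappa$ and $M=\lfloor8\tau_i\rfloor$. Let $G$ be the set of sequences $(y_1,\dots,y_M)$ with $\|\sum_l(y_l-\mu_i)\|_2^2\le8dM$. The first $M$ samples of arm $i$ lie in $G$ with probability at least $7/8$. Let $\Lambda$ be their law conditioned on $G$.

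For $j\in J$, put $\xi=\mu_j-\mu_i$. On $G$, the likelihood ratio of arm $j$ to arm $i$ is
$$\exp\Big(\Big\langle\xi,\sum_l(y_l-\mu_i)\Big\rangle-\tfrac M2\|\xi\|_2^2\Big)\ge e^{-8d\sqrt x-4dx}\ge e^{-Cx}.$$
So the samples can be generated as follows. Independently *mark* each $j\in J$ with probability $p=\frac78e^{-Cx}$, and mark $i$ with probability $7/8$. A marked arm takes its first $M$ samples from $\Lambda$, and an unmarked arm takes them from the remainder of its law. Later samples are drawn as usual.

Let $F$ be the event that $i$ is marked, $N_i\le M$, and the output set is $P$. Then $\Pr[F]\ge1-\frac18-\frac18-\delta>\frac12$.

To bound $\Pr[F]$ from above, recall that the arms are placed in uniformly random positions. Say that a position is *touched* when it is pulled for the $(M+1)$-st time or is included in the output, breaking ties by position. On $F$, every marked position is touched except that of $i$.

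Suppose that $i$ and $w$ other arms are marked. Condition on all of the following:

- the set of marked arms and the set of their positions;
- the first $M$ samples at each marked position;
- the positions and samples of all other arms;
- the coins of the original algorithm.

The assignment of marked arms to marked positions is still uniform, and the first marked position to be touched is now determined. Reveal its arm and its remaining samples. The rest of the assignment stays uniform, and the next marked position to be touched is determined. Continuing in this way, $i$ escapes $w$ touches with probability at most $1/(w+1)$.

Since $w\sim\mathrm{Bin}(s,p)$, we get $\frac12<\mathbb E\frac1{w+1}\le\frac1{sp}$. So $\log s\le Cx+\log\frac{16}7=O(x)$. ∎

**Lemma 20.** *Let $P'=P$ if the algorithm identifies the front, and $P'=\{j\in P:\bar j\in Q\}$ if it solves the set problem. Then $\sum_{j\in P'}\rho_j^{-2}\log(H\rho_j^2)=O(\sum_a\tau_a)$.*

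*Proof.* First, each arm $a$ equals $\bar j$ for only $O(1)$ arms $j$. To see this, cover the unit sphere of the sup norm by $O(1)$ sets of diameter less than $1$. Suppose that $\mu_j-\mu_a$ and $\mu_{j'}-\mu_a$ have directions in the same set, and that the second is at least as long. Then $\|\mu_{j'}-\mu_j\|<\|\mu_{j'}-\mu_a\|$, so $a$ is not nearest to $j'$.

We can therefore split $P'$ into $O(1)$ classes so that the pairs $\{j,\bar j\}$ within a class are disjoint.

Let $F_j$ be the event that the output is correct for the instance obtained from $\mu$ by exchanging $j$ and $\bar j$. Put $y_j=d(\tau_j+\tau_{\bar j})\rho_j^2$. By symmetry, $\Pr_\mu[F_j]$ is the probability of giving an answer correct for $\mu$ when run on the exchanged instance. By (3), $\Pr_\mu[F_j]\ge\frac14e^{-y_j}$.

For distinct $j,j'$ in one class, $F_j$ and $F_{j'}$ are disjoint. If $\bar j\in Q$, they disagree about whether $j$ is output. If $\bar j\in P$, they require opposite signs of $\mu_j[c]-\mu_{\bar j}[c]$ for the objective $c$ named for $(j,\bar j)$. Hence $\sum_{j\in P'}e^{-y_j}=O(1)$.

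The inequality $\log w\le w$, applied to $w=H\rho_j^2e^{-y_j}$, gives
$$\rho_j^{-2}\log(H\rho_j^2)\le d(\tau_j+\tau_{\bar j})+He^{-y_j}.$$
Now sum over $P'$, and use $H=O(\sum_a\tau_a)$ from Lemma 17. ∎

Lemmas 17–20 give $L=\Omega(\Gamma)$. For the set problem, concavity shows that the omitted part of Swap is at most $W\log(kH/W)\le W\log k+H$. This completes the proof of Theorem 3.

### 4.2 Lower Bounds for Unknown Instances

Let $d\ge2$ and $q\le n/2$. Choose *sites* $p_1,\dots,p_q\in[10\varepsilon,\frac12]^d$ such that each exceeds each of the others by at least $10\varepsilon$ in some coordinate. Block $t$ has one arm at $p_t$ and $w=\lfloor n/q\rfloor-1$ *low* arms at $p_t-2\varepsilon\mathbf 1$. Note that $qw\ge n/3$. Any leftover arms are placed at $p_1-2\varepsilon\mathbf 1$.

For $X\in\{0,\dots,w\}^q$, form the instance $\mu^X$ as follows. In each block with $X_t\ne0$, add $4\varepsilon$ to the first coordinate of low arm number $X_t$. The Pareto arms are then the arms at the sites and the raised arms, and all gaps equal $2\varepsilon$. So the Pareto set is the only $\varepsilon$-Pareto set, and it determines $X$.

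**Lemma 21.** *An algorithm that recovers $X$ with probability $1-\delta$ on every $\mu^X$ draws $\Omega(n\varepsilon^{-2}\log(q/\delta))$ samples in expectation on some $\mu^X$. The constant is absolute.*

*Proof.* Choose the $X_t$ independently, each equal to $0$ with probability $1/2$ and otherwise uniform on $[w]$. Let $X^t$ be $X$ with entry $t$ set to $0$. Let $\tau(X,t,l)$ be the expected number of pulls of low arm $l$ of block $t$ on $\mu^X$.

On $\mu^X$, the outputs $X^t$ with $X_t\ne0$ are distinct errors. Applying (3) from $\mu^{X^t}$ to $\mu^X$ gives
$$\delta\ge\sum_{t:X_t\ne0}\tfrac14\exp\big(-16\varepsilon^2\tau(X^t,t,X_t)\big).$$
Let $\bar\tau$ be the mean of $\tau(X^t,t,l)$ over $X$ and over uniform $t$ and $l$. Taking expectations and applying Jensen's inequality, we get $\delta\ge\frac q8e^{-16\varepsilon^2\bar\tau}$.

Blocks with $X_t=0$ receive $qw\bar\tau/2$ pulls in total, on average. This is at least $\frac n{96\varepsilon^2}\log\frac q{8\delta}$, which proves the lemma because $\delta\le1/16$. ∎

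*Proof of the lower bound in Theorem 5.* Let $g=\lfloor1/(20\varepsilon)\rfloor\ge5$. At least $g^{d-1}/d\ge(g/2)^{d-1}$ points of $\{10\varepsilon,20\varepsilon,\dots,10g\varepsilon\}^d$ have the same coordinate sum, and any of them can serve as sites. Use all of them, or $\lfloor n/2\rfloor$ of them if that is fewer, and apply Lemma 21. ∎

*Proof of part 2 of Theorem 4.*

**Case 1: $d=2$.** Take $q=\lfloor\sqrt n\rfloor$, $\varepsilon=1/(20q)$ and $p_t=10\varepsilon\,(t,q+1-t)$. Every $\mu^X$ has $H=n/(4\varepsilon^2)$ and $D=O(n)$. Lemma 21 gives an $X$ on which the algorithm draws $\Omega(H\log n)$ samples.

There is only one gap group, so $\mathrm{Ent}=0$. We have $\rho_{i,s}=\Omega(s\varepsilon)$, so $\mathrm{Crowd}=O(H)$. There are at most $2q$ Pareto arms, so $\mathrm{Swap}=O(q\varepsilon^{-2}\log n)=O(H)$. By Theorem 3, $L=O(H\log(1/\delta))$.

**Case 2: $d\ge3$.** Let $\beta=n^{-2}$. In the instance $\mu^0$, arm $n$ has mean $(\frac12,0,\dots,0)$, and each arm $j<n$ has mean
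$$\big(\tfrac12-\beta,\ \tfrac jn,\ 1-\tfrac jn,\ 1,\dots,1\big).$$
All arms of $\mu^0$ are Pareto. For $1\le J<n$, obtain $\mu^J$ by raising the first coordinate of arm $J$ to $\frac12+\beta$.

In $\mu^J$, arm $n$ is dominated with gap $\beta$, and the other arms are Pareto with gaps at least $1/n$. So $D=n^4$ and $H=\Theta(n^4)$. Also $\mathrm{Ent}=0$, $\mathrm{Crowd}\le4\log n$ and $\mathrm{Swap}\le n^3\log H$. By Theorem 3, $L=O(H\log(1/\delta))$.

Now stop the algorithm after $T=\lfloor(n-1)n^4/16\rfloor$ pulls. On $\mu^0$, some arm $J<n$ is pulled at most $n^4/16$ times in expectation. The relative entropy from the stopped run on $\mu^0$ to the stopped run on $\mu^J$ is then at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

On $\mu^0$, an output that omits arm $n$ has probability at most $\delta$. On $\mu^J$, such an output therefore occurs within $T$ pulls with probability at most $\delta+1/4$. But it must occur with probability at least $1-\delta$. So with probability at least $1/2$, the algorithm draws more than $T=\Omega(nH)$ samples on $\mu^J$.

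In both cases the algorithm is symmetric, so the bound applies to the original algorithm on a random permutation of the instance. ∎

## References

[ABC17] P. Afshani, J. Barbay, T. M. Chan. Instance-optimal geometric algorithms. *Journal of the ACM*, 2017.

[ACOD16] P. Auer, C.-K. Chiang, R. Ortner, M. Drugan. Pareto front identification from stochastic bandit feedback. *AISTATS*, 2016.

[AKL26] P. M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

[AT23] Ç. Ararat, C. Tekin. Vector optimization with stochastic bandit feedback. *AISTATS*, 2023.

[CGK24] É. Crepon, A. Garivier, W. M. Koolen. Sequential learning of the Pareto front for multi-objective bandits. *AISTATS*, 2024.

[CL16] L. Chen, J. Li. Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. *COLT*, 2016.

[CLQ17] L. Chen, J. Li, M. Qiao. Towards instance optimal bounds for best arm identification. *COLT*, 2017.

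[CSU17] A. Cheu, R. Sundaram, J. Ullman. Skyline identification in multi-armed bandits. arXiv:1711.04213, 2017.

[EMM06] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[Far64] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 1964.

[FRPU94] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.

[Kar16] Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.

[KCG16] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[KKR23] C. Kone, E. Kaufmann, L. Richert. Adaptive algorithms for relaxed Pareto set identification. *NeurIPS*, 2023.

[KS10] S. Kalyanakrishnan, P. Stone. Efficient selection of multiple bandit arms: Theory and practice. *ICML*, 2010.

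[KYAT24] E. M. Karagözlü, Y. C. Yıldırım, Ç. Ararat, C. Tekin. Learning the Pareto set under incomplete preferences: Pure exploration in vector bandits. *AISTATS*, 2024.

[MMV17] F. Mallmann-Trenn, C. Mathieu, V. Verdugo. Skyline computation with noisy comparisons. arXiv:1710.02058, 2017.

[SJR17] M. Simchowitz, K. Jamieson, B. Recht. The Simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.

[XCWQ26] B. Xue, J. Cheng, Y. Wan, S. Qiu. When more objectives make identification easier: The role of preferences and feedback. arXiv:2610.18577, 2026.

[YZZ26] J. Yao, J. Zhao, X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
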